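# Counting the GMRES iterations that stabilize linear receding horizon control with a long horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuation/GMRES method performs a fixed number $k$ of GMRES iterations per sample. This paper determines how large $k$ must be for closed-loop stability when the horizon is long. We treat unconstrained linear-quadratic problems in exact arithmetic, with the stabilization gain equal to the sampling rate. Let the prediction model be stabilizable, with $\nu$ unstable modes and no marginal mode. With a cold start, $\nu+1$ iterations give exponential stability, with a sampling period and a decay rate independent of the horizon. If the unstable poles are real and simple, this count is exact. For $k\le\nu$, stability uniform in the number $N$ of grid points requires a sampling period of order $\mu_k^{-2N}$, where $\mu_k$ is the $k$th largest unstable eigenvalue of the model, and this order suffices. If a small sampling period is kept fixed instead, then for almost every initial state the algorithm tends, as $N\to\infty$, to an affine feedback that mirrors the $k$ fastest unstable poles and leaves the others in place.

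*Keywords:* Receding horizon control; Real-time optimization; Continuation method; GMRES; Unstable systems

## 1. Introduction

Real-time receding horizon control replaces the solution of an optimal control problem by a small, fixed amount of computation per sample. In the continuation/GMRES method (C/GMRES) of Ohtsuka (2004), this amount is $k$ iterations of GMRES on a linear equation for the input sequence. His error analysis assumes that the closed loop stays in a given set, and that GMRES reduces the residual by a factor that is small relative to the conditioning of the Jacobian. He points out that the constants deteriorate near an unstable equilibrium unless the horizon is shortened. For an unstable plant, the condition number of the Jacobian in fact grows exponentially with the horizon.

Later work has analyzed the plant and the optimizer together. Liao-McPherson, Skibik, Leung, Kolmanovsky, and Nicotra (2022) give a sufficient number of gradient iterations for input-constrained linear problems, in terms of the condition number. One step of a contractive algorithm also suffices if the sampling is fast enough (Zanelli, Tran-Dinh, & Diehl, 2021; Chen, Bullo, & Dall'Anese, 2025; see also Di Gregorio, Carnevale, & Notarstefano, 2026). These guarantees depend on a contraction factor, which for gradient steps on an unstable plant tends to one exponentially with the horizon. The established remedies change the equation, by prestabilization (Rossiter, Kouvaritakis, & Rice, 1998) or by preconditioning (Knyazev & Malyshev, 2015; McInerney, Kerrigan, & Constantinides, 2023).

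In this paper, we leave the equation unchanged and ask what each GMRES iteration does to the closed loop. For linear-quadratic problems with a long horizon and real, simple unstable poles, each of the first $\nu$ iterations mirrors one pole, the fastest first. These iterations ignore the weights in the performance index, and one further iteration is needed to regulate the state. For the cold start, we obtain the exact order of the admissible sampling period for every $k$. In particular, an iteration count and a sampling period independent of the horizon replace requirements that grow exponentially with it. To our knowledge, neither this closed-loop guarantee nor the matching lower bound was known.

Three ingredients are known. For an unstable plant, the spectrum of the Hessian splits into a bounded part and finitely many diverging eigenvalues (Rojas & Goodwin, 2004; Goodwin, Seron, & De Doná, 2005). A Krylov method removes an outlying eigenvalue at the price of one iteration (Axelsson & Lindskog, 1986; Campbell, Ipsen, Kelley, & Meyer, 1996). Minimum-energy stabilization mirrors the unstable poles (Kwakernaak & Sivan, 1972). These facts concern a single equation or a fixed gain. In closed loop, the iterations accumulate over the samples, and each correction moves the plant and so creates the next residual. The lower bounds rest on showing that this feedback keeps GMRES occupied with the same $k$ eigenvalues.

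Sections 2 and 3 define the problem and the algorithm. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. The proofs are in the Appendices.

We write $\|\cdot\|$ for the Euclidean norm and the induced norm. Finite input sequences are padded with zeros and regarded as elements of $\ell^2$. Constants $c,C>0$ do not depend on $N$ or on the sample index and may change between formulas. The notation $a\asymp b$ means $cb\le a\le Cb$.

## 2. Receding horizon control problem

The plant is $\dot x=Ax+Bu$, with $x\in\mathbb R^n$ and $u\in\mathbb R^{m_u}$. The horizon consists of $N$ steps of a fixed length $\Delta\tau$. With $\bar A:=I+A\Delta\tau$ and $\bar B:=B\Delta\tau$, the prediction model and the performance index are

$$x^*_{i+1}=\bar Ax_i^*+\bar Bu_i^*,\qquad x_0^*=x,$$

$$J=\tfrac12x_N^{*\mathrm T}S_fx_N^*+\tfrac12\sum_{i=0}^{N-1}\left(x_i^{*\mathrm T}Qx_i^*+u_i^{*\mathrm T}Ru_i^*\right)\Delta\tau,$$

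where $Q$, $R$ and $S_f$ are positive definite. Let $U:=(u_0^*,\dots,u_{N-1}^*)$ and $P_0U:=u_0^*$. The optimality condition is

$$F(U,x):=\nabla_UJ/\Delta\tau=H(U-Z_Nx)=0,$$

where $Z_Nx$ is the optimal input sequence. The Jacobian $H=F_U$ is symmetric, and $H\succeq mI$ with $m:=\lambda_{\min}(R)$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, with orthonormal eigenvectors $v_j$. We put $y[j]:=\langle v_j,y\rangle$ and denote by $\Pi_j^N$ the orthogonal projector onto the span of $v_1,\dots,v_j$. The number $k$ is fixed, and $m_uN>k$.

## 3. Continuation/GMRES method

The input $u_l=P_0U_l$ is held during the $l$th sampling period, of length $\Delta t$. Thus

$$\Delta x_l:=x_{l+1}-x_l=\Psi(Ax_l+Bu_l),\qquad\Psi:=\int_0^{\Delta t}\mathrm e^{As}\,\mathrm ds.\tag{1}$$

We use Algorithm 2 of Ohtsuka (2004) with $k_{\max}=k$ and his recommended gain $A_s=-I/\Delta t$. Because $F$ is affine, the forward differences are exact. Hence $U_{l+1}$ is the $k$th GMRES iterate for the equation $F(U,x_{l+1})=0$, started from

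$$\hat U_l=U_l\quad\text{(cold start)}\qquad\text{or}\qquad\hat U_l=2U_l-U_{l-1}\quad\text{(warm start)},$$

where $U_{-1}:=U_0$. These two choices correspond to the guesses $0$ and $\dot U_{l-1}$ for $\dot U_l$.

Define the errors $e_l:=U_l-Z_Nx_l$ and $\hat e_l:=\hat U_l-Z_Nx_{l+1}$. Then

$$e_{l+1}=p_l(H)\hat e_l,\tag{2}$$

where $p_l$ minimizes $\|p(H)H\hat e_l\|$ over polynomials of degree at most $k$ with $p(0)=1$. Since $p_l$ depends on $\hat e_l$, the closed loop is homogeneous but nonlinear.

We study the estimate

$$\|x_l\|+\|U_l\|\le C\mathrm e^{-\gamma l\Delta t}(\|x_0\|+\|U_0\|)\qquad\text{for all }l,\ x_0,\ U_0.\tag{3}$$

A sequence of sampling periods $\Delta t_N$ is called *uniformly stabilizing* if (3) holds with the same $C,\gamma>0$ for all large $N$.

## 4. Stability analysis

### 4.1. Assumptions

**Assumption 1.** The pair $(\bar A,\bar B)$ is stabilizable.

**Assumption 2.** $\bar A$ has no eigenvalue on the unit circle. The number of its eigenvalues outside the circle, counted with multiplicity, is $\nu$.

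**Assumption 3.** These $\nu$ eigenvalues are $\mu_j=1+a_j\Delta\tau$ with $a_1>\dots>a_\nu>0$.

Under Assumptions 2 and 3, the $a_j$ are the unstable poles of the plant.

Let $K_\infty$ be the optimal gain of the prediction model for the infinite horizon. Since $\bar A+\bar BK_\infty$ is Schur, $A+BK_\infty$ is Hurwitz (cf. Blanchini, Miani, & Pellegrino, 2003).

Under Assumption 3, choose left eigenvectors $w_j^{\mathrm T}\bar A=\mu_jw_j^{\mathrm T}$. For $k\le\nu$, put

$$W:=[w_1\ \cdots\ w_k],\qquad D:=\mathrm{diag}(\mu_1,\dots,\mu_k),\qquad\Gamma_{ij}:=\frac{w_i^{\mathrm T}\bar B\bar B^{\mathrm T}w_j}{\mu_i\mu_j-1},$$

and, with $\Gamma:=(\Gamma_{ij})_{i,j\le k}$,

$$K_k:=-\bar B^{\mathrm T}WD^{-1}\Gamma^{-1}W^{\mathrm T}.\tag{4}$$

This gain does not depend on $Q$, $R$ or $S_f$. By Lemma A.2, $A+BK_k$ has the eigenvalues of $A$, except that $a_1,\dots,a_k$ are replaced by their mirror images $-\tilde a_1,\dots,-\tilde a_k$, where

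$$\tilde a_j:=\frac{a_j}{1+a_j\Delta\tau}.$$

Let $\Phi_k:=I+\Psi(A+BK_k)$, and define the $k\times k$ matrix $\tilde\Phi_k$ by $W^{\mathrm T}\Phi_k=\tilde\Phi_kW^{\mathrm T}$. We fix $\Delta t_0>0$ so small that, for $0<\Delta t\le\Delta t_0$ and $k\le\nu$, the matrices $\Psi$ and $\Phi_k$ are invertible and $\tilde\Phi_k$ is Schur. The remaining eigenvalues of $\Phi_k$ are those of $\mathrm e^{A\Delta t}$ on $\ker W^{\mathrm T}$.

### 4.2. Main results

The first result shows that the sampling period is governed by the $k$th largest eigenvalue of the Jacobian.

**Theorem 4.** *Let Assumption 1 hold. There are positive constants $c$, $C$, $\gamma$, $N_0$ and $k_0$, depending only on $A,B,Q,R,S_f$ and $\Delta\tau$, such that (3) holds for every $N\ge N_0$ in each of the following cases.*

*(a) The start is cold and $\Delta t\,\lambda_k\le c$.*

*(b) Assumption 2 holds, $\Delta t\le c$, and either the start is cold and $k\ge\nu+1$, or the start is warm and $k\ge\nu+k_0$.*

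*(c) Assumptions 2 and 3 hold, the start is cold, $k\le\nu$, and $\Delta t\le c\mu_k^{-2N}$.*

**Corollary 5.** *Let the plant be $\dot x=f(x,u)$, with $f$ smooth, $f(0,0)=0$, and Jacobians $A,B$ at the origin. Let the prediction use the forward Euler model of $f$ and the same performance index. In each cold-start case of Theorem 4, C/GMRES makes the origin locally exponentially stable if the forward difference step $h$ is small enough. The neighborhood and the bound on $h$ may depend on $N$ and $\Delta t$.*

The next theorem identifies the controller that results when there are too few iterations.

**Theorem 6.** *Let Assumptions 1–3 hold, let $1\le k\le\nu$, and fix $\Delta t\in(0,\Delta t_0]$. Use either start, with the exact initialization $U_0=Z_Nx_0$. For almost every $x_0$ and every $l$, the pair $(x_l,u_l)$ converges as $N\to\infty$ to the response of (1) to the feedback*

$$u_l=K_\infty x_0+K_k(x_l-x_0).\tag{5}$$

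*If $k<\nu$, this response is unbounded for almost every $x_0$. If $k=\nu$, it converges to the offset $(A+BK_\nu)^{-1}B(K_\nu-K_\infty)x_0$.*

Thus the algorithm starts from the optimal input but continues it with the gain $K_k$ in place of $K_\infty$. Faster sampling compensates for this only at the rate given in Theorem 4(c).

**Theorem 7.** *Let Assumptions 1–3 hold, let $1\le k\le\nu$, and use the cold start. If a sequence $\Delta t_N\in(0,\Delta t_0]$ is uniformly stabilizing, then $\Delta t_N\,\mu_k^{2N}$ is bounded.*

By Theorems 4 and 7, under Assumptions 1–3 and with the cold start, **a small sampling period independent of the horizon is uniformly stabilizing if and only if $k\ge\nu+1$.**

For a single input and $k<\nu$, stability itself is lost at a finite horizon.

**Theorem 8.** *Let Assumptions 1–3 hold, with $m_u=1$ and $1\le k<\nu$, and fix $\Delta t\in(0,\Delta t_0]$. For every sufficiently large $N$, the closed loop with either start has a solution $(x_l,U_l)=z^l(x_0,U_0)$ with $x_0\ne0$ and $z>1$. For the warm start, this solution has $U_{-1}=U_0/z$.*

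## 5. Example

Let $A=\mathrm{diag}(2,1)$, $B=[1\ \ 1]^{\mathrm T}$ and $\Delta\tau=0.1$, with arbitrary positive definite weights. Then $\mu_1=1.2$ and $\mu_2=1.1$, and (4) gives

$$K_1=[-11/3\ \ \ 0],\qquad K_2=[-32/3\ \ \ 56/11].$$

Table 1 follows from the theorems; no simulation is involved. The condition number of $H$ is of order $1.44^N$ in every row.

**Table 1.** Cold-started C/GMRES with a long horizon.

| $k$ | Order of admissible $\Delta t$ | Poles of $A+BK_k$ | Behavior for fixed small $\Delta t$ |
|---|---|---|---|
| 1 | $1.44^{-N}$ | $-5/3,\ 1$ | unstable |
| 2 | $1.21^{-N}$ | $-5/3,\ -10/11$ | limit response stalls at the offset of Theorem 6 |
| 3 | $1$ | not applicable | uniformly exponentially stable |

## 6. Conclusions

For linear-quadratic problems without marginal modes, one GMRES iteration per unstable mode and one more make cold-started C/GMRES stable uniformly in the horizon. When the unstable poles are real and simple, no smaller number does so at a fixed sampling period. Each of the first $\nu$ iterations then mirrors one pole and improves the exponential order of the admissible sampling period.

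The analysis assumes exact arithmetic. It can describe floating-point computation only while the condition number of $H$ is well below the reciprocal of the unit roundoff. Constraints, lower bounds for complex or marginal poles, and the exact count for the warm start are left open.

## Appendix A. Preliminary lemmas

### A.1. Analysis of the Jacobian

Let $Zx:=(K_\infty(\bar A+\bar BK_\infty)^ix)_{i\ge0}$.

**Lemma A.1.** *Under Assumption 1, $Z_N\to Z$ in norm. Under Assumption 2, there is an $M$ such that $\lambda_{\nu+1}\le M$ for all $N$.*

**Proof.** For a stabilizable pair with positive definite weights, the Riccati iterates converge to the stabilizing solution (Anderson & Moore, 1979). Hence each entry of $Z_Nx$, and each optimal predicted state $x_i^*$, converges. The optimal cost from stage $i$ is at most $C\|x_i^*\|^2$. The tails of $Z_Nx$ are therefore uniformly small, which proves the first claim.

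For the trajectory with $x_0^*=0$, we have

$$U^{\mathrm T}HU\asymp\|U\|^2+\sum_{i=0}^N\|x_i^*\|^2.\tag{A.1}$$

Restrict $U$ to the subspace, of codimension at most $\nu$, on which the unstable component of $x_N^*$ vanishes. The stable component of $x_i^*$ is a forward convolution of $U$, and the unstable component is now a backward convolution. Both kernels are summable. Thus $U^{\mathrm T}HU\le M\|U\|^2$ on this subspace, and the min-max principle gives the second claim. □

Under Assumptions 1–3, define

$$g_j:=(\mu_j^{-i-1}\bar B^{\mathrm T}w_j)_{i\ge0}\in\ell^2,\qquad j\le\nu.$$

Stabilizability gives $\bar B^{\mathrm T}w_j\ne0$, so these sequences are linearly independent. Moreover, $\langle g_i,g_j\rangle=\Gamma_{ij}$.

Let $\psi_1,\dots,\psi_\nu$ be their Gram–Schmidt orthonormalization, and let $\Pi_j$ be the orthogonal projector onto the span of $g_1,\dots,g_j$. Put $c_j(x):=\langle\psi_j,Zx\rangle$.

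**Lemma A.2.** *Let Assumptions 1–3 hold, and let $j,k\le\nu$.*

*(i) $\lambda_j\asymp\mu_j^{2N}$ and $\Pi_j^N\to\Pi_j$ in norm. With a suitable choice of signs, $v_j\to\psi_j$.*

*(ii) $\langle g_j,Zx\rangle=-w_j^{\mathrm T}x$. In particular, $c_j$ is a combination of $w_1^{\mathrm T},\dots,w_j^{\mathrm T}$ in which $w_j^{\mathrm T}$ has a nonzero coefficient.*

*(iii) $P_0\Pi_kZ=K_k$, and $A+BK_k$ has the eigenvalues stated in Section 4.1.*

*(iv) For any $\alpha_1,\dots,\alpha_k$, the equation $\dot\xi=(A+BK_k)\xi$ has a solution, linear in the $\alpha_j$, with*

$$\Pi_\nu Z\xi(t)=\sum_{j\le k}\alpha_j\mathrm e^{-\tilde a_jt}g_j.$$

**Proof.** (i) For $x_0^*=0$,

$$w_j^{\mathrm T}x_i^*=\mu_j^i\langle g_j,U\rangle-\sum_{i'=i}^{N-1}\mu_j^{i-i'-1}w_j^{\mathrm T}\bar Bu^*_{i'}.$$

The sum is a convolution with a summable kernel, and it is empty for $i=N$. Hence (A.1) gives

$$U^{\mathrm T}HU\asymp\|U\|^2+\sum_{j\le\nu}\mu_j^{2N}\langle g_j,U\rangle^2.\tag{A.2}$$

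Let $g_i^N$ be the truncation of $g_i$ to $N$ entries. The form (A.2) is at most $C\mu_j^{2N}\|U\|^2$ on the orthogonal complement of $g_1^N,\dots,g_{j-1}^N$. It is at least $c\mu_j^{2N}\|U\|^2$ on the span of $g_1^N,\dots,g_j^N$. Thus $\lambda_j\asymp\mu_j^{2N}$.

For $i\le j$, take $U=(I-\Pi_j^N)g_i^N$ in (A.2). This gives $\mu_i^{2N}\|U\|^4\le C\lambda_{j+1}\|U\|^2$, so $U\to0$. Since $\Pi_j^N$ and $\Pi_j$ have the same rank, $\Pi_j^N\to\Pi_j$.

(ii) Along the optimal trajectory for the infinite horizon, $\mu_j^{-i}w_j^{\mathrm T}x_i^*$ tends both to $w_j^{\mathrm T}x+\langle g_j,Zx\rangle$ and to zero.

(iii) By (ii), $\Pi_kZ=-[g_1\ \cdots\ g_k]\Gamma^{-1}W^{\mathrm T}$, whose first block row is (4). The identity $D\Gamma D-\Gamma=W^{\mathrm T}\bar B\bar B^{\mathrm T}W$ gives

$$W^{\mathrm T}(\bar A+\bar BK_k)=\Gamma D^{-1}\Gamma^{-1}W^{\mathrm T}.$$

Also, $K_k$ vanishes on the invariant subspace $\ker W^{\mathrm T}$. It remains to note that $(\mu_j^{-1}-1)/\Delta\tau=-\tilde a_j$.

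(iv) For $j\le k$, choose $y_j$ with $w_i^{\mathrm T}y_j=-\Gamma_{ij}$ for all $i\le\nu$. Then $\Pi_\nu Zy_j=g_j$ and $K_ky_j=P_0g_j$. For $i\le\nu$,

$$w_i^{\mathrm T}(\bar A+\bar BK_k)y_j=-\mu_i\Gamma_{ij}+\frac{(\mu_i\mu_j-1)\Gamma_{ij}}{\mu_j}=\frac{w_i^{\mathrm T}y_j}{\mu_j}.$$

The coordinates $w_i^{\mathrm T}\xi$, $i\le\nu$, obey a closed differential equation and determine $\Pi_\nu Z\xi$. Hence $\xi(0)=\sum_j\alpha_jy_j$ has the required property. □

### A.2. Analysis of GMRES

For an initial error $e$, let $s:=He$, let $p$ be the GMRES polynomial, and put $\mathcal E(e):=p(H)e$. The normal equations are

$$\langle p(H)s,q(H)s\rangle=0\qquad\text{whenever }\deg q\le k\text{ and }q(0)=0.\tag{A.3}$$

The GMRES correction is homogeneous of degree one in $s$. It is also jointly continuous in $s$ and in the matrix, near $H$. Indeed, if $Hs,\dots,H^ks$ are independent, the least-squares problem has full rank. Otherwise, some admissible polynomial annihilates $s$, so the residuals for nearby data tend to zero.

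The next lemma bounds the error rather than the residual. Monotonicity of this error is known (Fong & Saunders, 2012). The device of splitting the spectrum at the smallest root of $p$ comes from regularization theory, where it goes back to Nemirovskii (see Hanke, 1995).

**Lemma A.3.** $\|\mathcal E(e)\|^2\le(1-m/\lambda_k)\|e\|^2$.

**Proof.** We may assume $\mathcal E(e)\ne0$. By (A.3), $p$ is then the orthogonal polynomial of degree $k$ for the weights $\lambda_js[j]^2$ at the points $\lambda_j$. Its roots are the Ritz values of $H$ on a subspace of dimension $k$. By interlacing, its smallest root $\vartheta$ satisfies $0<\vartheta\le\lambda_k$.

Write $p(\lambda)=(1-\lambda/\vartheta)\tilde p(\lambda)$, so that $0\le\tilde p\le1$ on $[0,\vartheta]$. Put $t_j:=\lambda_j/\vartheta$ and $b_j:=\tilde p(\lambda_j)^2e[j]^2$. Taking $q=\lambda\tilde p$ in (A.3) gives

$$\sum_{t_j>1}t_j^3(t_j-1)b_j=\sum_{t_j<1}t_j^3(1-t_j)b_j.$$

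Since $(t-1)^2\le t^3(t-1)$ for $t>1$, we obtain

$$\|\mathcal E(e)\|^2=\sum_j(1-t_j)^2b_j\le\sum_{t_j<1}(1-t_j)(1-t_j+t_j^3)b_j\le\sum_{t_j<1}(1-t_j)e[j]^2.$$

Finally, $t_j\ge m/\lambda_k$. □

**Lemma A.4.** *Let Assumptions 1–3 hold, let $k\le\nu$, and let $N$ be large. Put $\delta:=\lambda_{k+1}/\lambda_k$, which tends to zero, and $\sigma:=\|(I-\Pi_k^N)s\|$. Then*

$$\|p(H)s\|\le\sigma,\qquad|p(\lambda_j)|\,s[j]^2\le2^k\delta\sigma^2\quad(j\le k).\tag{A.4}$$

*If $\sigma/\min_{j\le k}|s[j]|$ remains bounded as $N\to\infty$, then $\|p(H)-(I-\Pi_k^N)\|\to0$, and for large $N$,*

$$\frac{\lambda}{2\lambda_k}\le1-p(\lambda)\le\frac{(k+1)\lambda}{\lambda_k}\qquad(0\le\lambda\le\lambda_k).\tag{A.5}$$

*This is the case if $e$ is bounded and $e[1],\dots,e[k]$ are bounded away from zero.*

**Proof.** Comparison with $\pi(\lambda):=\prod_{j\le k}(1-\lambda/\lambda_j)$ gives the first inequality in (A.4). Define

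$$L_j(\lambda):=\frac{\lambda}{\lambda_j}\prod_{i\le k,\ i\ne j}\frac{\lambda_i-\lambda}{\lambda_i-\lambda_j}.$$

For large $N$, we have $\lambda_{j+1}\le\lambda_j/2$ for $j\le k$. Hence $|L_j(\lambda)|\le2^k\lambda/\lambda_k$ on $[0,\lambda_k]$. Taking $q=L_j$ in (A.3) gives

$$p(\lambda_j)s[j]^2=-\sum_{i>k}p(\lambda_i)s[i]^2L_j(\lambda_i).$$

The Cauchy–Schwarz inequality yields the second inequality in (A.4).

If the stated ratio is bounded, then $p(\lambda_j)\to0$ for $j\le k$. Now

$$p=\pi+\sum_{j\le k}p(\lambda_j)L_j,\qquad\frac{\lambda}{\lambda_k}\le1-\pi(\lambda)\le\frac{k\lambda}{\lambda_k}\quad\text{on }[0,\lambda_k].$$

This proves (A.5) and the convergence of $p(H)$. For the last assertion, use $\sigma\le\lambda_{k+1}\|e\|$ and $|s[j]|\ge\lambda_k|e[j]|$. □

## Appendix B. Proofs of the main results

### B.1. Sufficient conditions

**Proof of Theorem 4.** We have $u_l=P_0Z_Nx_l+P_0e_l$, where $P_0Z_N\to K_\infty$. Take the norm $|\cdot|$ given by a quadratic Lyapunov function for $A+BK_\infty$. For large $N$ and small $\Delta t$, (1) gives

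$$|x_{l+1}|\le(1-2\gamma\Delta t)|x_l|+C_1\Delta t\|e_l\|,\qquad\|\Delta x_l\|\le C\Delta t(|x_l|+\|e_l\|).$$

Suppose that some $E_l\ge\|e_l\|$ satisfies

$$E_{l+1}\le(1-\varepsilon)E_l+C\|\Delta x_l\|.\tag{B.1}$$

Then $E_{l+1}\le(1-\varepsilon)E_l+C_2\Delta t(|x_l|+E_l)$. Put $\beta:=\gamma/C_2$ and $V_l:=|x_l|+\beta E_l$. If $\Delta t\,(C_2+C_1/\beta+\gamma)\le\varepsilon$, then

$$V_{l+1}\le(1-\gamma\Delta t)V_l.\tag{B.2}$$

For the cold start, $\hat e_l=e_l-Z_N\Delta x_l$. Lemma A.3 gives (B.1) with $E_l=\|e_l\|$ and $\varepsilon=m/(2\lambda_k)$, which proves (a). The cold-start part of (b) follows from Lemma A.1, and (c) follows from Lemma A.2(i).

For the warm start, choose $k_0$ with $(1-m/M)^{k_0}\le1/4$, and put $F_l:=He_l$. Comparison with the polynomial $(1-\lambda/M)^{k_0}\prod_{j\le\nu}(1-\lambda/\lambda_j)$ gives

$$\|F_{l+1}\|\le\tfrac14\|(I-\Pi_\nu^N)H\hat e_l\|.\tag{B.3}$$

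We have $\|(I-\Pi_\nu^N)H\|\le M$ and, for $l\ge1$,

$$\hat e_l=2e_l-e_{l-1}-Z_N(\Delta x_l-\Delta x_{l-1}).$$

Therefore

$$\|F_{l+1}\|\le\tfrac12\|F_l\|+\tfrac14\|F_{l-1}\|+C_3(\|\Delta x_l\|+\|\Delta x_{l-1}\|).$$

It follows that

$$E_l:=\frac1m\left(\|F_l\|+\tfrac13\|F_{l-1}\|+2C_3\|\Delta x_{l-1}\|\right)$$

satisfies (B.1) with $\varepsilon=1/6$. By (B.3), $\|F_{l+1}\|\le M\|\hat e_l\|/4$. Hence the first two steps, and $V_2$, are bounded by $C(\|x_0\|+\|U_0\|)$. Applying (B.2) for $l\ge2$ completes the proof. □

**Proof of Corollary 5.** Fix $N$ and $\Delta t$, and put $r:=\|x_l\|+\|U_l\|$. Forward difference GMRES is exact GMRES for a matrix within $O(h+r)$ of $H$ (Kelley, 1995, Proposition 6.2.1; Ohtsuka, 2004, Appendix B.1). Its right-hand side and the new state differ from their linear-quadratic counterparts by $O(r^2)$.

By continuity and homogeneity of the GMRES correction, one closed-loop step differs from the linear-quadratic step by $o(1)\,r$ as $h,r\to0$. For the cold start, $V_l$ is a norm of $(x_l,U_l)$. The strict contraction (B.2) therefore persists for small $h$ and $r$. □

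### B.2. The limiting feedback

We allow more general initial data, which are needed for Theorem 7. The map $P_0$ is onto from the orthogonal complement of $g_1,\dots,g_\nu$ in $\ell^2$. Otherwise, some nonzero sequence $(u,0,0,\dots)$ would be a combination of the $g_j$, whose tails are linearly independent.

Given $(x_0,u_0)$, we can thus choose $b$, linearly in $(x_0,u_0)$, with $\Pi_\nu b=0$ and $P_0b=u_0-K_\infty x_0$. With $b^N$ the truncation of $b$, set

$$U_0:=Z_Nx_0+(I-\Pi_\nu^N)b^N.\tag{B.4}$$

Then $\Pi_\nu^Ne_0=0$ and $U_0\to U_0^\infty:=Zx_0+b$. Exact initialization is the case $u_0=K_\infty x_0$.

**Lemma B.1.** *Let Assumptions 1–3 hold, let $k\le\nu$, and let $N\to\infty$ along a sequence with $\Delta t_N\to\Delta t\in(0,\Delta t_0]$. Use (B.4) and either start. If $y_0:=Ax_0+Bu_0$ lies outside a certain countable union of hyperplanes, then each $x_l$ converges to the response $\tilde x_l$ of (1) to $u=u_0+K_k(x-x_0)$, and*

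$$U_l\to U_0^\infty+\Pi_kZ(\tilde x_l-x_0).$$

**Proof.** We have $\Delta\tilde x_l=\Phi_k^l\Psi y_0$ and

$$\Delta\tilde x_l-\Delta\tilde x_{l-1}=\Psi(A+BK_k)\Delta\tilde x_{l-1}.$$

All these matrices are invertible, and $c_j\ne0$. We exclude the hyperplanes on which some $c_j(\Delta\tilde x_l)$ or $c_j(\Delta\tilde x_l-\Delta\tilde x_{l-1})$ vanishes.

Suppose that the claim holds up to $l$. Then $x_{l+1}\to\tilde x_{l+1}$ by Lemma A.2(iii), and $\hat e_l$ converges. For $j\le k$, the limit of $\hat e_l[j]$ is $-c_j(\Delta\tilde x_l)$ for the cold start or for $l=0$. Otherwise it is $-c_j(\Delta\tilde x_l-\Delta\tilde x_{l-1})$. These limits are nonzero, so (2) and Lemma A.4 give

$$U_{l+1}\to\Pi_kZ\tilde x_{l+1}+(I-\Pi_k)\lim\hat U_l=\Pi_kZ\tilde x_{l+1}+(I-\Pi_k)U_0^\infty.$$

Since $\Pi_kU_0^\infty=\Pi_kZx_0$, this is the claim for $l+1$. □

**Proof of Theorem 6.** Apply Lemma B.1 with $y_0=(A+BK_\infty)x_0$, which is an invertible function of $x_0$. If $k<\nu$, then $\Phi_k$ has the eigenvalue $\mathrm e^{a_{k+1}\Delta t}>1$, so $\Delta\tilde x_l$ is unbounded for almost every $x_0$. If $k=\nu$, then $\Phi_k$ is Schur, and $\tilde x_l$ converges to the equilibrium of (1) and (5). □

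### B.3. Necessary conditions

**Proof of Theorem 7.** Suppose that $\Delta t_N\mu_k^{2N}$ is unbounded. Pass to a subsequence with $\Delta t_N\lambda_k\to\infty$ and $\Delta t_N\to\Delta t_*\in[0,\Delta t_0]$. Since $A$ is invertible and $B\ne0$, there is a pair $(\bar x,\bar u)$ with $A\bar x+B\bar u=0$ and $\bar x\ne0$.

Fix any $t_1>0$. We find $(x_0,u_0)$ within distance one of $(\bar x,\bar u)$ such that, with (B.4) and for large $N$,

$$\|x_l\|\ge\|\bar x\|/2\qquad\text{whenever }l\Delta t_N\le t_1.\tag{B.5}$$

The initial data are bounded independently of $t_1$. For large $t_1$, (B.5) therefore contradicts (3).

If $\Delta t_*>0$, choose $(x_0,u_0)$ close to $(\bar x,\bar u)$, with $y_0$ outside the hyperplanes of Lemma B.1. The limit response is constant for $y_0=0$ and depends continuously on the initial data. This gives (B.5).

Assume from now on that $\Delta t:=\Delta t_N\to0$.

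*Step 1: a reference trajectory.* Take $\xi$ from Lemma A.2(iv) with $\alpha_j=\epsilon^j$. Then $c_i(\xi(t))=0$ for $k<i\le\nu$. For $i\le k$,

$$c_i(\dot\xi(t))=-\sum_{j=i}^k\epsilon^j\tilde a_j\mathrm e^{-\tilde a_jt}\langle\psi_i,g_j\rangle,\qquad\langle\psi_i,g_i\rangle\ne0.$$

Fix $\epsilon>0$ so small that these $k$ functions have no zero on $[0,t_1]$, that $\|\xi(t)\|\le\|\bar x\|/4$ there, and that $\|\xi(0)\|+\|K_k\xi(0)\|\le1$. Put

$$\tilde x:=\bar x+\xi,\qquad\tilde u:=\bar u+K_k\xi,\qquad(x_0,u_0):=(\tilde x(0),\tilde u(0)).$$

Below, constants may depend on $t_1$, and $o(1)$ is uniform in $l\le t_1/\Delta t$.

Suppose that $(x_{l'},u_{l'})$ stays within a fixed small distance $\omega$ of $(\tilde x,\tilde u)(l'\Delta t)$ for all $l'\le l$. Put $d_{l'}:=Z_N\Delta x_{l'}$. Since $A\tilde x+B\tilde u=\dot\xi$, we have, for small $\omega$ and large $N$,

$$\|d_{l'}\|\le C_4\Delta t,\qquad|d_{l'}[j]|\ge c_0\Delta t\quad(j\le k).\tag{B.6}$$

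By Lemma A.3, $e_{l'}$ and $\hat e_{l'}=e_{l'}-d_{l'}$ are bounded.

*Step 2: GMRES remains occupied with $\lambda_1,\dots,\lambda_k$.* We show by induction on $l'\le l+1$ that

$$\lambda_j|e_{l'}[j]|\le\tfrac12c_0\lambda_k\Delta t\quad(j\le k),\qquad\lambda_i|e_{l'}[i]|\le2C_4\lambda_k\Delta t\quad(k<i\le\nu).\tag{B.7}$$

This holds for $l'=0$. Assume it for some $l'\le l$, and put $s:=H\hat e_{l'}$. By (B.6), $|s[j]|\ge c_0\lambda_k\Delta t/2$ for $j\le k$. The components of $s$ with index above $\nu$ have total norm at most $M\|\hat e_{l'}\|=o(\lambda_k\Delta t)$. Hence $\sigma\le C\lambda_k\Delta t$, and Lemma A.4 applies.

For $j\le k$, (A.4) gives

$$\lambda_j|e_{l'+1}[j]|=|p_{l'}(\lambda_j)s[j]|\le C\delta\lambda_k\Delta t,$$

which yields the first bound in (B.7).

For $k<i\le\nu$, put $\theta:=\lambda_i/(2\lambda_k)$. By (A.5), $0\le p_{l'}(\lambda_i)\le1-\theta$ for large $N$. Thus

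$$|e_{l'+1}[i]|\le(1-\theta)\left(\frac{C_4\Delta t}{\theta}+C_4\Delta t\right)\le\frac{C_4\Delta t}{\theta},$$

which is the second bound.

*Step 3: the closed loop follows the reference.* Let $D_l:=\max_{l'\le l}\|x_{l'}-\tilde x(l'\Delta t)\|$. We estimate three groups of components of $U_{l+1}-U_0$.

- For $j\le k$, (B.7) shows that the component is $(Z_N(x_{l+1}-x_0))[j]+O(\Delta t)$.
- For $k<i\le\nu$, $U_{l'+1}[i]$ is a convex combination of $U_{l'}[i]$ and $(Z_Nx_{l'+1})[i]$. Since $U_0[i]=(Z_Nx_0)[i]$ and $c_i(\tilde x)$ is constant, the component is at most $CD_{l+1}+o(1)$ in modulus.
- By (A.5), the remaining components change by at most $C/\lambda_k$ in norm per step. Their total change is at most $Ct_1/(\lambda_k\Delta t)=o(1)$.

Using $P_0\Pi_k^NZ_N\to K_k$, we obtain

$$\|u_{l+1}-\tilde u((l+1)\Delta t)\|\le CD_{l+1}+o(1).$$

The same estimate holds at all earlier samples. Hence (1) gives $D_{l'+1}\le(1+C\Delta t)D_{l'}+o(1)\Delta t$ for $l'\le l$, and Gronwall's inequality gives $D_{l+1}=o(1)$.

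For large $N$, the hypothesis made in Step 1 therefore extends from $l$ to $l+1$, up to time $t_1$. This proves (B.5). □

**Proof of Theorem 8.** Put $\hat A:=\mathrm e^{A\Delta t}$, $\hat B:=\Psi B$ and $z_0:=\mathrm e^{a_\nu\Delta t}$. Since $z_0$ is a simple eigenvalue of $\hat A$,

$$X(z):=(z-z_0)(zI-\hat A)^{-1}\hat B$$

is analytic near $z_0$. It is nonzero because $w_\nu^{\mathrm T}X(z)=w_\nu^{\mathrm T}\hat B\ne0$.

Let $\beta(z):=1/z$ for the cold start and $\beta(z):=2/z-1/z^2$ for the warm start. In both cases $0<\beta<1$ for $z>1$. By homogeneity, $z^l(X(z),U)$ with $U=Z_NX(z)+e$ is a closed-loop solution if

$$e=\mathcal E\big(\beta e-(1-\beta)Z_NX(z)\big),\qquad P_0U=z-z_0.\tag{B.8}$$

Define $\chi(z):=K_kX(z)-(z-z_0)$. The matrix determinant lemma gives

$$\chi(z)=-(z-z_0)\frac{\det(zI-\tilde\Phi_k)}{\prod_{j\le k}(z-\mathrm e^{a_j\Delta t})}.$$

Since $\tilde\Phi_k$ is Schur and $k<\nu$, the function $\chi$ changes sign at $z_0$. For $j\le k$, the rational function $c_j(X(z))$ has a pole at $\mathrm e^{a_j\Delta t}$ by Lemma A.2(ii), so it is not identically zero. We can therefore choose $1<z_-<z_0<z_+$, close to $z_0$, with $\chi(z_-)\chi(z_+)<0$ and $c_j(X(z_\pm))\ne0$ for all $j\le k$.

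Let $\mathcal B$ be a closed ball about the origin of $\mathbb R^N$, with a radius independent of $N$ that bounds $\|Z_NX(z)\|$ on $[z_-,z_+]$. By Lemma A.3, the right-hand side of the first equation in (B.8) maps $\mathcal B$ into itself.

Consider any solutions $e\in\mathcal B$ of that equation at $z=z_\pm$, as $N\to\infty$. By (A.4), $\|He\|\le C\lambda_{k+1}$, so $\Pi_k^Ne\to0$. The first $k$ components of the argument of $\mathcal E$ thus tend to $-(1-\beta)c_j(X(z_\pm))\ne0$. Lemma A.4 now gives

$$(1-\beta)(I-\Pi_k^N)(e+Z_NX(z_\pm))\to0.$$

Hence $U\to\Pi_kZX(z_\pm)$. Uniformly over these solutions,

$$P_0U-(z_\pm-z_0)\to\chi(z_\pm).\tag{B.9}$$

Let $\varsigma:=\operatorname{sign}\chi(z_+)$. On $\mathcal B\times[z_-,z_+]$, consider the continuous map that replaces $e$ by the right-hand side of the first equation in (B.8), and replaces $z$ by the point of $[z_-,z_+]$ nearest to

$$z-\varsigma\,\big(P_0U-(z-z_0)\big).$$

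By Brouwer's theorem, this map has a fixed point. For large $N$, (B.9) excludes $z=z_\pm$. The fixed point therefore satisfies both equations in (B.8). □
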